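# Sample Complexity of Learning Multi-Value Opinions: A Dichotomy for Propagation Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which laws of opinion propagation the Natarajan dimension determines the number of users that must be sampled. Shinoda, Sakurai, and Oyama showed that it does, with constants independent of the number of opinions, when opinions are linearly ordered and the stronger one prevails. For general hypothesis classes it does not. We prove that it suffices that the possible final states can be pooled, agent by agent, by a unanimous rule obeying any identities that no dictatorship obeys. The set of opinions may be infinite, and the rule need not be symmetric or monotone. For every such class of Natarajan dimension $d\ge2$, the Daniely–Shalev-Shwartz dimension is at most $2d-1$ and the sample complexity is $\Theta((d+\log(1/\delta))/\varepsilon)$. The condition on the identities is also necessary. For laws on finitely many basic opinions, we obtain a dichotomy with the same boundary as the complexity dichotomy for constraint satisfaction. Finally, we show that if the relation "stronger" is not transitive, a network of Natarajan dimension one can require arbitrarily many samples.

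**Keywords:** PAC Learning · Opinion Estimation · Natarajan Dimension · Taylor Operation

## 1 Introduction

An organization that wants to know what the users of a social network believe can usually ask only a sample of them. It must infer the other opinions from the network and from the law by which opinions propagate. An opinion may be a version number, a set of news items, or a list of positions on many topics, so the number $k$ of possible opinions can be enormous. It is therefore useful to have sample size estimates that do not involve $k$.

Conitzer et al. [9] studied binary opinions in the probably approximately correct (PAC) framework. Shinoda et al. [23] considered $k$ linearly ordered opinions, where an agent adopts any stronger opinion that it receives. They proved that the Natarajan dimension $d_N$ of the set of final states equals its Graph dimension. As a result, their upper and lower bounds depend on the network and on $k$ only through $d_N$.

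This is a special feature of their model. In general, the sample complexity is governed by the Daniely–Shalev-Shwartz (DS) dimension $d_{DS}$ [5, 22], which can be infinite when $d_N=1$ [5]. The proof in [23] follows the order of the opinions along a directed path, and it does not indicate what happens under other laws. We therefore ask: *which property of a propagation law makes the Natarajan dimension the right measure?*

In the model of [23], the agent-wise maximum of two final states is again a final state. We show that the existence of such a pooling rule is enough, and that very little about the rule matters. It must respect unanimity, and it must satisfy some identities that a dictatorship cannot satisfy. Under this assumption we prove

$$d_N\le d_{DS}\le 2d_N-1,$$

which determines the sample complexity up to absolute constants. We then prove converses for systems of identities and for propagation laws. We also show that the conclusion fails in the model of [23] once transitivity is removed.

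Section 2 reviews related work, and Section 3 collects the facts on PAC learning that we use. Section 4 defines pooling rules. Section 5 proves the main theorem, and Section 6 proves the converse results.

## 2 Previous Work

Natarajan [20] introduced the dimension that bears his name. Ben-David et al. [3] bounded the Graph dimension by $O(d_N\log k)$. Daniely and Shalev-Shwartz [11] introduced the DS dimension. Brukhim et al. [5] proved that it characterizes learnability and that the Natarajan dimension does not. Building on Hanneke et al. [13] and Aden-Ali et al. [1], Pabbaraju [22] recently obtained the optimal sample complexity in terms of $d_{DS}$. These results do not say when $d_{DS}$ can be replaced by $d_N$.

Several particular algebraic structures have been used in learning. Intersection-closed classes are learned by the closure algorithm [15], and Li [19] studied the dimensions of classes arising from group actions. Idziak et al. [16] and Chen and Valeriote [8] used closure under operations to study the efficient learning of an unknown system of constraints. In our problem the constraints are known and one solution is to be learned.

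The operations that we use were introduced by Taylor [24], who showed that they restrict the topology of a space. Larose and Zádori [18] developed this idea for finite posets. The closest precedent for our proof is the work of Krokhin et al. [17]. They attach winding numbers to operations on cycle graphs and show that only boundedly many arguments contribute; see [2] for the general role of such bounds. We need an invariant for any number of agents, where the additivity of winding numbers is unavailable. We replace additivity by a bound on the degree and then apply the argument of Nisan and Szegedy [21].

## 3 PAC Learning

### 3.1 PAC learning for multiple labels

Let $V$ be a finite or countable set of agents, let $W$ be any set of opinions, and let $\mathcal H\subseteq W^V$ be a non-empty hypothesis class. The learner receives $m$ agents drawn independently from an unknown distribution $\mathcal D$, together with their labels under an unknown $f\in\mathcal H$. It outputs a labeling $h$, whose error is $P_{\mathcal D}(h(v)\ne f(v))$. As is usual in multiclass learning, and unlike in [23], $h$ need not belong to $\mathcal H$.

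We write $m_L(\varepsilon,\delta)$ for the least $m$ with which some learner achieves error at most $\varepsilon$ with probability at least $1-\delta$, for all $f$ and $\mathcal D$. The class is *PAC learnable* if this number is always finite. We write $[n]=\{1,\dots,n\}$, and $\mathcal H|_S$ denotes the restriction of $\mathcal H$ to $S\subseteq V$.

### 3.2 Natarajan and DS dimensions

Let $S$ be finite and $v\in S$. Two labelings in $W^S$ are *$v$-neighbors* if they differ at $v$ and nowhere else. A *$v$-line* consists of a labeling and all its $v$-neighbors.

**Definition 1. (Natarajan dimension)** *A cube on $S$ is a set $\prod_{v\in S}\{a_v,b_v\}$ with $a_v\ne b_v$ for all $v$. The Natarajan dimension $d_N(\mathcal H)$ is the supremum of $|S|$ over finite $S$ such that $\mathcal H|_S$ contains a cube on $S$.*

**Definition 2. (DS dimension)** *A pseudo-cube on $S$ is a finite non-empty subset of $W^S$ in which every member has a $v$-neighbor for every $v\in S$. The DS dimension $d_{DS}(\mathcal H)$ is the supremum of $|S|$ over finite $S$ such that $\mathcal H|_S$ contains a pseudo-cube on $S$.*

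Every cube is a pseudo-cube, so $d_N\le d_{DS}$. We use two known results.

**Theorem 1.** ([5, 14, 22]) *A class is PAC learnable if and only if its DS dimension is finite. There are absolute constants $c_0,C_1,C_2>0$ such that, if $2\le d_{DS}(\mathcal H)<\infty$ and $0<\varepsilon,\delta\le c_0$, then*

$$C_1\frac{d_{DS}(\mathcal H)+\log(1/\delta)}{\varepsilon}\le m_L(\varepsilon,\delta)\le C_2\frac{d_{DS}(\mathcal H)+\log(1/\delta)}{\varepsilon}.\tag{1}$$

**Theorem 2.** ([5]) *There is a class with $d_N=1$ and $d_{DS}=\infty$. In particular, for every $n\ge1$ there is a pseudo-cube on $[n]$ of Natarajan dimension $1$.*

## 4 Problem Setting

In the model of [23], the network is a directed graph $G=(V,E)$, and $W$ is linearly ordered by strength. The hypothesis class is the set of final states, that is, the labelings $f$ satisfying

$$(u,v)\in E\quad\Longrightarrow\quad f(u)\preceq f(v).\tag{2}$$

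We allow any set $\mathcal H$ of final states and consider the ways in which its members can be combined.

An *$r$-ary rule* is a family $p=(p_v)_{v\in V}$ of maps $p_v:W^r\to W$. It acts on labelings by

$$p(h_1,\dots,h_r)(v)=p_v(h_1(v),\dots,h_r(v)).$$

The rule *preserves* $\mathcal H$ if it maps $\mathcal H^r$ into $\mathcal H$. It is *unanimous* if $p(h,\dots,h)=h$ for every labeling $h$. A *dictatorship* is a rule $p(h_1,\dots,h_r)=h_j$ with $j$ fixed. For $\sigma:[r]\to[r']$, we define the $r'$-ary rule

$$p^\sigma(h_1,\dots,h_{r'})=p(h_{\sigma(1)},\dots,h_{\sigma(r)}).$$

**Definition 3. (Poolable class)** *A unanimous $r$-ary rule $t$ is a Taylor rule if, for every $j\in[r]$, there are maps $\sigma_j,\tau_j:[r]\to[2]$ such that*

$$t^{\sigma_j}=t^{\tau_j}\qquad\text{and}\qquad\sigma_j(j)\ne\tau_j(j).\tag{3}$$

*A class is poolable if some Taylor rule preserves it.*

The $j$th identity in (3) is one that the $j$th dictatorship violates. Restrictions of a poolable class are poolable.

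*Example 1.* Any unanimous rule with $t(x,y)=t(y,x)$ is a Taylor rule. The maximum preserves (2), so the model of [23] is poolable. More generally, let $W$ be a lattice, such as the subsets of a set of news items. Suppose that final states are defined by $f(v)\succeq\Phi_v(f)$ with monotone maps $\Phi_v$. This covers threshold adoption and loss of information along edges, and the meet preserves it.

*Example 2.* Any rule with $t(x,y,y)=t(y,x,y)=t(y,y,x)=y$ is a Taylor rule, however it treats three distinct opinions. For integer opinions, the median is such a rule. It preserves all conditions $\pm f(u)\pm f(v)\le c_{uv}$, which can describe both friends and antagonists.

*Example 3.* If $W$ is a group, then $t(x,y,z)=xy^{-1}z$ is a Taylor rule, because $t(x,x,y)=t(y,y,y)=t(y,x,x)$. It preserves all conditions $\alpha_{uv}(f(u))=\beta_{uv}(f(v))$ in which $\alpha_{uv}$ and $\beta_{uv}$ are homomorphisms.

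The next example shows that the route through the Graph dimension taken in [23] is not available for poolable classes.

*Example 4.* Consider the following class from [10]. For $A\subseteq V=[n]$, let $h_A(v)=A$ if $v\in A$, and let $h_A(v)=*$ otherwise. Every label other than $*$ determines $A$, so $d_N=1$. Every subset of $V$ is the set on which some $h_A$ equals $*$, so the Graph dimension is $n$. The class is preserved by the binary Taylor rule that keeps a common opinion and returns $*$ on disagreement.

## 5 Comparison between Natarajan and DS Dimensions

With the rule of Example 3, a labeling and one neighbor in each direction already generate a cube. Such a local argument fails in general. For example, the binary labelings with at most one $1$ are preserved by majority, and the zero labeling has a neighbor in every direction, but $d_N=1$. We therefore work with a global object.

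Let $S$ be finite and non-empty. We call a finitely supported function $\phi:W^S\to\mathbb Z$ *balanced* if its sum over every line is zero. The alternating signs on a cube are an example.

**Proposition 1.** *Let $\mathcal K\subseteq W^S$ be poolable. If a non-zero balanced function has its support in $\mathcal K$, then $\mathcal K$ contains a cube on $S$.*

This is the main step. Assuming that there is no cube, we use the balanced function to measure the power of each coalition of arguments of a rule. We show that only boundedly many arguments have any effect, and from this we extract a dictator.

We need one more notion. A map $g:W^S\to W^S$ is *agent-wise* if $g(h)(v)=g_v(h(v))$ for some maps $g_v:W\to W$. Writing $\mathbf 1_h$ for the indicator function of $h$, we put

$$g_*\phi=\sum_h\phi(h)\,\mathbf 1_{g(h)}.$$

The preimage of a $v$-line under $g$ is a union of $v$-lines. Hence $g_*\phi$ is balanced whenever $\phi$ is. Also, $\|g_*\phi\|_1\le\|\phi\|_1$.

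*Proof.* We use induction on $|S|$. If $|S|=1$, a non-zero balanced function has at least two points in its support, and any two points form a cube.

Let $|S|\ge2$, and suppose that $\mathcal K$ contains no cube on $S$. Let $t$ be a Taylor rule preserving $\mathcal K$, and let $\phi\ne0$ be balanced with support $Y\subseteq\mathcal K$. Join two members of $Y$ if they are neighbors. Each line meets at most one component of this graph, so the restriction of $\phi$ to a component is balanced. We may thus assume that $Y$ is connected. Put $N=|Y|$ and $M=\|\phi\|_1$.

**(i) Changing a map at one agent has no effect.** Let $g$ and $g'$ be agent-wise maps that send $Y$ into $\mathcal K$. Suppose that $g_u=g'_u$ for all $u$ other than one agent $v$. We claim that

$$g_*\phi=g'_*\phi.\tag{4}$$

Put $S'=S\setminus\{v\}$, and write labelings as $(a,z)$ with $a\in W$ and $z\in W^{S'}$. Each slice $\phi_a(z)=\phi(a,z)$ is balanced on $W^{S'}$. Let $\bar g=(g_u)_{u\in S'}$ and $\psi_a=\bar g_*\phi_a$. Then $\psi_a$ is balanced, and

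$$g_*\phi-g'_*\phi=\sum_a\bigl(\mathbf 1_{g_v(a)}-\mathbf 1_{g'_v(a)}\bigr)\otimes\psi_a.$$

Consider an $a$ for which $b=g_v(a)$ and $b'=g'_v(a)$ differ. Both maps send $Y$ into $\mathcal K$, so the support of $\psi_a$ lies in

$$\mathcal K'=\{z\in W^{S'}\mid (b,z)\in\mathcal K\text{ and }(b',z)\in\mathcal K\}.$$

Since $t_v$ is unanimous, the Taylor rule $(t_u)_{u\in S'}$ preserves $\mathcal K'$. A cube $Q\subseteq\mathcal K'$ on $S'$ would give the cube $\{b,b'\}\times Q\subseteq\mathcal K$, so there is none. By induction, $\psi_a=0$. Every term of the sum therefore vanishes, which proves (4).

**(ii) The power of a coalition.** Let $\mathcal P$ be the set of all unanimous rules on $S$, of all arities, that preserve $\mathcal K$. It is closed under composition and under $p\mapsto p^\sigma$. For a $q$-ary $p\in\mathcal P$, a set $J\subseteq[q]$, and $y=(y_1,\dots,y_q)\in Y^q$, define

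$$g_{J,y}(h)=p(z_1,\dots,z_q),\qquad z_j=\begin{cases}h&(j\in J),\\ y_j&(j\notin J).\end{cases}$$

This map is agent-wise and sends $Y$ into $\mathcal K$. Replacing one $y_j$ by a $v$-neighbor in $Y$ changes the map at most at agent $v$. By (4) and the connectedness of $Y$, the vector

$$F_p(J)=\sum_{h\in Y}\phi(h)\,\mathbf 1_{g_{J,y}(h)}\tag{5}$$

does not depend on $y$.

Call $j\in[q]$ *relevant* if $F_p(J)\ne F_p(J\triangle\{j\})$ for some $J$, and let $R(p)$ be the set of relevant arguments. The values of $\phi$ sum to zero, so $F_p(\emptyset)=0$. Unanimity gives $F_p([q])=\phi\neq0$. Hence $R(p)\ne\emptyset$.

Taking all $y_j$ equal shows that $F_{p^\sigma}(J)=F_p(\sigma^{-1}(J))$. Since $F_p(J)$ depends only on $J\cap R(p)$, we obtain

$$R(p^\sigma)\subseteq\sigma(R(p)).\tag{6}$$

**(iii) Few arguments are relevant.** We show that, whatever the arity $q$ of $p\in\mathcal P$,

$$|R(p)|\le 2^{N+2}NM^2.\tag{7}$$

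Let $J$ be a uniformly random subset of $[q]$. The values of $F_p$ lie in a finite-dimensional Euclidean space, and its Fourier coefficients are

$$\widehat F_p(T)=\mathbb E\bigl[(-1)^{|J\cap T|}F_p(J)\bigr]\qquad(T\subseteq[q]).$$

Suppose that $|T|\ge N$. Choose distinct arguments $j(h)\in T$ for $h\in Y$. We are free to choose $y$ in (5), and we choose it so that $y_{j(h)}=h$ for all $h\in Y$. Then $g_{J,y}(h)$ does not depend on whether $j(h)\in J$. Thus every summand of (5) has Fourier coefficient zero at $T$, and $\widehat F_p(T)=0$. In other words, $F_p$ has degree less than $N$.

We now argue as in [21]. Put $D_j(J)=F_p(J)-F_p(J\triangle\{j\})$. Parseval's identity and $\|F_p(J)\|_2\le\|F_p(J)\|_1\le M$ give

$$\sum_{j=1}^q\mathbb E\|D_j(J)\|_2^2=4\sum_T|T|\,\|\widehat F_p(T)\|_2^2\le4NM^2.$$

If $j$ is relevant, some coordinate of $D_j$ is a non-zero integer-valued multilinear polynomial of degree less than $N$. Such a polynomial is non-zero with probability at least $2^{-N}$, because it remains a non-zero polynomial however we fix the variables outside one monomial of maximum degree. Hence $\mathbb E\|D_j(J)\|_2^2\ge2^{-N}$, and (7) follows.

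**(iv) Extracting a dictator.** By (7), there is a rule $p\in\mathcal P$ for which $|R(p)|$ is maximum. Let $q$ be its arity, and fix $i_0\in R(p)$. For an $r$-ary $s\in\mathcal P$, define $s*p\in\mathcal P$, with arguments indexed by $[r]\times[q]$, by

$$(s*p)\bigl((h_{l,i})_{l,i}\bigr)=s\bigl(p(h_{1,1},\dots,h_{1,q}),\dots,p(h_{r,1},\dots,h_{r,q})\bigr).$$

Let $\pi(l,i)=i$. Since $s$ is unanimous, $(s*p)^\pi=p$, and (6) gives $R(p)\subseteq\pi(R(s*p))$. By maximality, $\pi$ maps $R(s*p)$ bijectively onto $R(p)$. Hence there is exactly one $\xi(s)\in[r]$ such that $(\xi(s),i_0)\in R(s*p)$.

For $\sigma:[r]\to[r']$, we have $s^\sigma*p=(s*p)^{\sigma\times\mathrm{id}}$. By (6), the pair $(\xi(s^\sigma),i_0)$ is the image of a member of $R(s*p)$ under $\sigma\times\mathrm{id}$. That member can only be $(\xi(s),i_0)$. Therefore,

$$\xi(s^\sigma)=\sigma(\xi(s)).$$

Apply this to the Taylor rule $t$, and put $j=\xi(t)$. We obtain

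$$\sigma_j(j)=\xi(t^{\sigma_j})=\xi(t^{\tau_j})=\tau_j(j),$$

which contradicts (3). □

We next turn Proposition 1 into a counting inequality.

**Proposition 2.** *Let $\mathcal H$ be poolable with $d=d_N(\mathcal H)<\infty$. For every finite $S\subseteq V$ and every finite non-empty $\mathcal F\subseteq\mathcal H|_S$,*

$$\sum_{v\in S}\Bigl(|\mathcal F|-\bigl|\mathcal F|_{S\setminus\{v\}}\bigr|\Bigr)\le d\,(|\mathcal F|-1).\tag{8}$$

The left-hand side divided by $|\mathcal F|$ is the one-inclusion density of $\mathcal F$ [1]. Pabbaraju [22] bounded this density by $d_{DS}$ for all classes, and (8) improves the bound to $d_N$ for poolable ones. The coefficient $d$ is optimal, since the poolable class $[k]^d$ has density $d(1-1/k)$. The basis count below is Pabbaraju's. Proposition 1 takes the place of the spanning lemma of [13].

*Proof.* For $T\subseteq S$, let $U_T$ be the space of functions $\mathcal F\to\mathbb Q$ that depend only on the opinions of the agents in $T$. We identify it with $\mathbb Q^{\mathcal F|_T}$.

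Suppose that $|T|>d$. A vector in $\mathbb Q^{\mathcal F|_T}$ that is orthogonal to $U_{T\setminus\{v\}}$ for all $v\in T$ sums to zero on every line. After clearing denominators, it is a balanced function supported in $\mathcal H|_T$. This class is poolable and contains no cube on $T$, so the vector is zero by Proposition 1. Thus $U_T=\sum_{v\in T}U_{T\setminus\{v\}}$. Repeated use of this equality gives

$$\mathbb Q^{\mathcal F}=U_S=\sum_{|T|\le d}U_T.$$

We can therefore choose a basis $e_1,\dots,e_{|\mathcal F|}$ of $\mathbb Q^{\mathcal F}$ with $e_i\in U_{T_i}$ and $|T_i|\le d$, where $e_1$ is constant and $T_1=\emptyset$. The $e_i$ with $v\notin T_i$ are linearly independent members of $U_{S\setminus\{v\}}$. Hence

$$|\mathcal F|-\bigl|\mathcal F|_{S\setminus\{v\}}\bigr|\le|\{i\mid v\in T_i\}|.$$

Summing over $v$ gives (8). □

We can now state the main theorem.

**Theorem 3.** *Let $\mathcal H$ be a poolable class over any set of opinions, with $1\le d_N(\mathcal H)<\infty$. Then*

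$$d_N(\mathcal H)\le d_{DS}(\mathcal H)\le2d_N(\mathcal H)-1.\tag{9}$$

*If $d_N(\mathcal H)\ge2$ and $0<\varepsilon,\delta\le c_0$, then, with the constants of Theorem 1,*

$$C_1\frac{d_N(\mathcal H)+\log(1/\delta)}{\varepsilon}\le m_L(\varepsilon,\delta)\le2C_2\frac{d_N(\mathcal H)+\log(1/\delta)}{\varepsilon}.\tag{10}$$

The constants do not depend on the number of opinions, the network, the rule, or its arity.

*Proof.* Put $d=d_N(\mathcal H)$, and let $\mathcal F\subseteq\mathcal H|_S$ be a pseudo-cube on $S$. Every line that meets $\mathcal F$ does so at least twice, so $|\mathcal F|_{S\setminus\{v\}}|\le|\mathcal F|/2$ for all $v\in S$. By (8), $|S||\mathcal F|/2<d|\mathcal F|$. This proves (9), and (10) follows from (1). □

## 6 Dichotomies in Social Networks

### 6.1 Axioms for pooling

Consider a set $\Sigma$ of identities for one or more rules, such as commutativity, associativity, or distributivity. Rules may be nested in these identities. We assume that $\Sigma$ includes the unanimity of each rule. We call $\Sigma$ *dictatorial* if it can be satisfied on a two-element set by making each rule a dictatorship. The same dictatorships then satisfy $\Sigma$ on every set.

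**Theorem 4.** (Taylor [24]) *If $\Sigma$ is not dictatorial, then there are a composition $t$ of its rules and maps $\sigma_j,\tau_j$ such that (3) holds in every model of $\Sigma$.*

This lets us identify all systems of axioms under which the Natarajan dimension is the right measure.

**Theorem 5.** *The following are equivalent.*

1. *$\Sigma$ is not dictatorial.*
2. *Every class preserved by rules satisfying $\Sigma$ has $d_{DS}\le2d_N$.*
3. *Every class preserved by rules satisfying $\Sigma$ is PAC learnable if its Natarajan dimension is finite.*

In the language of universal algebra, the Natarajan dimension characterizes learnability throughout an idempotent variety exactly when the variety is Taylor.

*Proof.* Under 1, every class in question is poolable by Theorem 4. Statement 2 then follows from Theorem 3, since the cases $d_N=0$ and $d_N=\infty$ are trivial. Theorem 1 shows that 2 implies 3. Dictatorships preserve every class, including the class of Theorem 2. Hence 3 fails if $\Sigma$ is dictatorial. □

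### 6.2 Propagation laws

A *law* is a finite set $\Gamma$ of relations on a finite set $W$ of basic opinions. A *$\Gamma$-network* has finitely many nodes and conditions. Each condition requires that a tuple of nodes satisfy a relation in $\Gamma$, that two nodes agree, or that a stubborn node hold a given opinion. A *final state* is an assignment satisfying all conditions. Model (2) uses the law $\Gamma=\{\preceq\}$.

A relation is *expressible* if it is the set of values taken by a tuple of nodes over the final states of some $\Gamma$-network. It is known that a non-empty relation is expressible if and only if it is preserved by every unanimous operation $W^r\to W$ that preserves all relations in $\Gamma$ [4, 12].

We let an agent hold opinions on several topics, and we let a questionnaire merge some answers. Formally, a *$\Gamma$-survey* consists of:

- a $\Gamma$-network with at least one final state;
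- an expressible equivalence relation $\theta$ on a set $D\subseteq W^q$;
- finitely many agents, each a $q$-tuple of nodes whose value lies in $D$ in every final state.

An agent's label is the $\theta$-class of its value. The hypothesis class of the survey consists of the labelings given by final states. Since $q$ is arbitrary, the number of labels can be unbounded even for a fixed law.

**Theorem 6.** *For every law $\Gamma$, exactly one of the following holds.*

*(a) Some Taylor operation on $W$ preserves all relations in $\Gamma$. Every $\Gamma$-survey then satisfies the conclusions of Theorem 3.*

*(b) No such operation exists. Every hypothesis class with finitely many agents and labels is then the class of a $\Gamma$-survey, up to renaming labels. In particular, there are $\Gamma$-surveys with $d_N=1$ and arbitrarily large $m_L(c_0,c_0)$.*

Deciding whether a $\Gamma$-network has a final state takes polynomial time in case (a) [6, 25] and is NP-complete in case (b) [7]. Thus, unless P = NP, the Natarajan dimension determines the sample complexity of all $\Gamma$-surveys exactly when this decision problem is tractable. Theorem 6 itself involves no complexity assumption.

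*Proof.* In case (a), the Taylor operation preserves the set of final states, the relation $\theta$, and hence $D$. It therefore induces a Taylor rule on $D/\theta$ that preserves the class of the survey.

In case (b), let $\mathbf A$ be $W$ equipped with all unanimous operations preserving $\Gamma$. No composition of these operations is Taylor. By Theorem 4, they can be interpreted as dictatorships on $\{0,1\}$ so that all identities of $\mathbf A$ hold.

Let $B\subseteq W^{W\times W}$ be the set of value tables of the binary operations of $\mathbf A$. For $b\in B$, let $\beta(b)$ be the value at $(0,1)$ of the dictatorship assigned to $b$. Then $\beta:B\to\{0,1\}$ is onto, and every operation $p$ of $\mathbf A$ preserves $B$. Since identities are respected, we have

$$\beta(p(b_1,\dots,b_r))=\beta(b_j)\qquad(b_1,\dots,b_r\in B),\tag{11}$$

where $j$ is the dictator assigned to $p$.

Now let $\mathcal C$ be a finite class on $n$ agents, and encode its labels in $\{0,1\}^l$. Put $D=B^l$, and apply $\beta$ componentwise. Let $\theta$ identify the members of $D$ with the same image, and let $R\subseteq D^n$ be the preimage of $\mathcal C$. By (11), every operation of $\mathbf A$ preserves $\theta$ and $R$, so both are expressible. A network expressing $R$ gives a survey whose class is $\mathcal C$. The last assertion follows from Theorems 1 and 2. □

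### 6.3 Non-transitive strength

Case (b) of Theorem 6 uses several topics and a questionnaire. We finally show that the failure also occurs in model (2) itself. Suppose that of any two distinct opinions exactly one is the stronger, but that $\prec$ need not be transitive, as in rock–paper–scissors. We call such a relation a *tournament*. As before, $a\preceq b$ means $a\prec b$ or $a=b$.

**Theorem 7.** *For every $n\ge1$, there are a finite directed graph $G$ and a finite tournament of opinions such that the class $\mathcal H$ defined by (2) has $d_N(\mathcal H)=1$ and $d_{DS}(\mathcal H)\ge n$.*

By Theorem 1, no bound on the sample complexity in terms of $d_N$, $\varepsilon$, and $\delta$ alone survives the removal of transitivity from the model of [23].

*Proof.* By Theorem 2, take a pseudo-cube $\mathcal C\subseteq A_1\times\dots\times A_n$ with $d_N(\mathcal C)=1$, where the $A_i$ are finite and pairwise disjoint. Put $A=\bigcup_iA_i$ and $s=|A|+1$. Let $G$ be the ring on $V=\mathbb Z_{2s+1}$ with edges $(u,u+j)$ for $1\le j\le s$.

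Let $U=V\setminus[n]$ and $W=A\cup(\mathcal C\times U)$. Extend each $c\in\mathcal C$ to a labeling $\hat c$ of $V$ by $\hat c(u)=(c,u)$ for $u\in U$. Define $\pi:W\to V$ by $\pi(a)=i$ for $a\in A_i$ and $\pi(c,u)=u$. Fix a linear order $<$ on $\mathcal C$, and define $\prec$ as follows.

- (I) If distinct $a,b$ lie in a common set $\hat c(V)$, let $a\prec b$ exactly when $(\pi(a),\pi(b))\in E$.
- (II) If $c<c'$, let $(c,u)\prec(c',u')$ for all $u,u'\in U$.
- (III) If $a\in A\setminus\hat c(V)$, let $a\prec(c,u)$ for all $u\in U$.

The remaining pairs lie within $A$ and are oriented arbitrarily. The constant labelings and the labelings $u\mapsto\hat c(u+z)$, for $c\in\mathcal C$ and $z\in V$, satisfy (2). We first show that $\mathcal H$ has no other members.

Suppose that $f\in\mathcal H$ is not injective. Any two agents are joined by an edge, so $f(u)=f(v)$ for some $(u,v)\in E$. For $w=u+s+1$, both $(v,w)$ and $(w,u)$ are edges. Thus $f(u)\preceq f(w)\preceq f(u)$, which gives $f(w)=f(u)$. We repeat the argument with the edge $(w,u)$. Since $s+1$ generates $\mathbb Z_{2s+1}$, the labeling $f$ is constant.

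Suppose that $f$ is injective. Then $Z=f^{-1}(A)$ has at most $s-1$ members, so the agents outside $Z$, in cyclic order, form a directed cycle. By (II), their opinions lie in a single set $\{c\}\times U$. Each agent in $Z$ has $s$ in-neighbors, one of which is outside $Z$, so its opinion lies in $\hat c(V)$ by (III). Hence $f(V)=\hat c(V)$, and $\pi\circ f$ is an automorphism of $G$ by (I). The agent $u+1$ is the only out-neighbor of $u$ with edges to all other out-neighbors of $u$. Every automorphism is therefore a rotation, and $f$ has the stated form.

Since $\mathcal C\subseteq\mathcal H|_{[n]}$, we have $d_{DS}(\mathcal H)\ge n$ and $d_N(\mathcal H)\ge1$. Suppose that $\mathcal H|_{\{u,v\}}$ contains a cube $\{a,a'\}\times\{b,b'\}$, and put $e=v-u\ne0$. Each of its four pairs $(x,y)$ satisfies $x=y$ or $\pi(y)-\pi(x)=e$.

If one pair has equal entries, say $a=b$, then $(a,b')$ and $(a',b)$ are of the second kind. This gives $\pi(b')-\pi(a')=2e$, which is neither $0$ nor $e$ because $|V|$ is odd. So all four pairs are of the second kind. It follows that $\pi(a)=\pi(a')=i$ and $\pi(b)=\pi(b')=i+e$ for some $i$, and that the labelings $\hat c$ realize this cube on $\{i,i+e\}$. Neither of these agents lies in $U$, since the opinion of an agent in $U$ determines $c$. Thus $d_N(\mathcal C)\ge2$, which is a contradiction. □

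## 7 Conclusion

We showed that the Natarajan dimension determines the sample complexity of opinion estimation, up to absolute constants, whenever the final states are preserved by a Taylor rule. Among systems of identities for unanimous rules, this condition is necessary and sufficient. For surveys under a finite propagation law, it gives the same boundary as the tractability of constraint satisfaction. We also showed that the conclusion can fail when the stronger opinion prevails but strength is not transitive.

Two questions remain. We do not know whether $d_{DS}=d_N$ for every poolable class; inequality (9) gives this only when $d_N=1$. Also, the learner behind (10) need not be efficient or output a final state. It would be interesting to attain the same bound in polynomial time for every law in case (a) of Theorem 6.

## References

1. Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., Zhivotovskiy, N.: Optimal PAC bounds without uniform convergence. In: Proceedings of FOCS (2023)
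2. Barto, L., Bulín, J., Krokhin, A., Opršal, J.: Algebraic approach to promise constraint satisfaction. Journal of the ACM **68** (2021)
3. Ben-David, S., Cesa-Bianchi, N., Haussler, D., Long, P.M.: Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. Journal of Computer and System Sciences **50**, 74–86 (1995)
4. Bodnarchuk, V.G., Kaluzhnin, L.A., Kotov, V.N., Romov, B.A.: Galois theory for Post algebras I, II. Cybernetics **5** (1969)
5. Brukhim, N., Carmon, D., Dinur, I., Moran, S., Yehudayoff, A.: A characterization of multiclass learnability. In: Proceedings of FOCS (2022)
6. Bulatov, A.A.: A dichotomy theorem for nonuniform CSPs. In: Proceedings of FOCS (2017)
7. Bulatov, A., Jeavons, P., Krokhin, A.: Classifying the complexity of constraints using finite algebras. SIAM Journal on Computing **34**, 720–742 (2005)
8. Chen, H., Valeriote, M.: Learnability of solutions to conjunctive queries. Journal of Machine Learning Research **20** (2019)
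9. Conitzer, V., Panigrahi, D., Zhang, H.: Learning opinions in social networks. In: Proceedings of ICML, pp. 2122–2132 (2020)
10. Daniely, A., Sabato, S., Ben-David, S., Shalev-Shwartz, S.: Multiclass learnability and the ERM principle. Journal of Machine Learning Research **16**, 2377–2404 (2015)
11. Daniely, A., Shalev-Shwartz, S.: Optimal learners for multiclass problems. In: Proceedings of COLT (2014)
12. Geiger, D.: Closed systems of functions and predicates. Pacific Journal of Mathematics **27**, 95–100 (1968)
13. Hanneke, S., Meng, Q., Moran, S., Shaeiri, A.: An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952 (2026)
14. Hanneke, S., Moran, S., Zhang, Q.: Improved sample complexity for multiclass PAC learning. In: Proceedings of NeurIPS (2024)
15. Helmbold, D., Sloan, R., Warmuth, M.K.: Learning nested differences of intersection-closed concept classes. Machine Learning **5**, 165–196 (1990)
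16. Idziak, P., Marković, P., McKenzie, R., Valeriote, M., Willard, R.: Tractability and learnability arising from algebras with few subpowers. SIAM Journal on Computing **39**, 3023–3037 (2010)
17. Krokhin, A., Opršal, J., Wrochna, M., Živný, S.: Topology and adjunction in promise constraint satisfaction. SIAM Journal on Computing **52** (2023)
18. Larose, B., Zádori, L.: Finite posets and topological spaces in locally finite varieties. Algebra Universalis **52** (2005)
19. Li, X.: Learning a group element from its action: Galois correspondences, optimal ERM, and an Abel-Ruffini threshold for the Natarajan dimension. arXiv:2610.18154 (2026)
20. Natarajan, B.K.: On learning sets and functions. Machine Learning **4**, 67–97 (1989)
21. Nisan, N., Szegedy, M.: On the degree of Boolean functions as real polynomials. Computational Complexity **4**, 301–313 (1994)
22. Pabbaraju, C.: The optimal sample complexity of multiclass and list learning. arXiv:2604.24749 (2026)
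23. Shinoda, M., Sakurai, Y., Oyama, S.: Sample complexity of learning multi-value opinions in social networks. In: Proceedings of PRIMA (2022)
24. Taylor, W.: Varieties obeying homotopy laws. Canadian Journal of Mathematics **29**, 498–527 (1977)
25. Zhuk, D.: A proof of the CSP dichotomy conjecture. Journal of the ACM **67** (2020)
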